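# BLOCK LENGTH AND THE LIMITS OF PROBABILISTIC OUTPUT CODES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic error correcting output codes (PECOC) turn binary relative error $\epsilon$ into squared error $O(\epsilon)$ on class probabilities and multiclass relative error $O(\sqrt\epsilon)$. We ask how much better any nonadaptive reduction can do. The reduction may build each binary example from $k$ multiclass examples, pose $M$ binary problems, and decode with the help of a finite held-out sample. Each problem is solved with relative error at most $\epsilon$, where $\epsilon$ is bounded away from $1/2$.

Put $K=\min(M,\sqrt k)$. For every number $n\ge2$ of classes, the best worst-case squared error is $\Theta(\epsilon/K)$. For fixed $\epsilon$, the best multiclass relative error is $\Theta(1/\sqrt K)$. When $n\ge1/\epsilon$, it is $\sqrt{\epsilon/K}$ up to a factor $O(\sqrt{\ln(1/\epsilon)})$. The lower bounds hold for arbitrary encoders and computationally unbounded decoders.

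## 1. Background

The *relative error* of a classifier is its error rate minus the smallest error rate possible on the problem. PECOC [1,2] combines output codes [3] with the Probing reduction [4] to obtain the following guarantee.

**Theorem 1.1.** [1,2] *(PECOC efficiency) If the average binary relative error is $\epsilon$, then PECOC estimates each class probability with squared error $O(\epsilon)$ and has multiclass relative error $O(\sqrt\epsilon)$.*

Error-correcting tournaments [5] improve the second bound to $5.5\epsilon$ by being adaptive: later binary problems depend on earlier classifiers. PECOC poses all its problems at once. Among reductions that do so, it leaves two resources unused.

1. Each binary example comes from a single multiclass example. In coding theory and in hardness amplification, the large gains come from encoding long blocks.
2. Only the average binary relative error is assumed small. A binary learner with a guarantee meets it on every problem separately.

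A $(k,M)$-*reduction*, defined in Section 2, is any nonadaptive reduction with block length $k$ and $M$ binary problems. Throughout, $K=\min(M,\sqrt k)$. Our main theorem limits what the two resources can achieve.

**Theorem 1.2.** *(Limits of nonadaptive reductions) There is an absolute constant $c>0$ such that the following holds. Let the feature space be $[0,1]$, let $n\ge2$, and let $0<\epsilon<1/2$. For every $(k,M)$-reduction and each bound below, there are a distribution and binary classifiers, each of relative error at most $\epsilon$, for which that bound holds.*

*(a) The expected squared error on the probability of class 1 is at least $c\epsilon/K$.*

*(b) The expected multiclass relative error is at least*
$$c\sqrt{\frac{\epsilon}{K\left(\ln\frac1\epsilon+\frac1{n\epsilon}\right)}}.$$

*If only a fixed weighted average of the binary relative errors must be at most $\epsilon$, both bounds hold with $K=1$.*

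A block version of PECOC attains the dependence on $K$.

**Theorem 1.3.** *(Block PECOC efficiency) For every $\epsilon_1<1/2$ there is a constant $C$ such that the following holds. For every feature space, all $n,k,M$, and every $0<\epsilon\le\epsilon_1$, there is a $(k,M)$-reduction with this guarantee on all distributions: if each binary classifier has relative error at most $\epsilon$, then the expected squared error, summed over all classes, is at most $C\epsilon/K$, and the expected multiclass relative error is at most $\sqrt{2C\epsilon/K}$. The decoder uses $\mathrm{poly}(k,1/\epsilon)$ held-out examples.*

Under the hypothesis of Theorem 1.1, therefore, no block length improves PECOC's squared error by more than a constant factor. For $n\ge1/\epsilon$, none improves its square root by more than $O(\sqrt{\ln(1/\epsilon)})$.

The two resources help only when used together. With binary relative error $0.49$ on each problem, multiclass relative error $\Delta$ can be reached nonadaptively, and this takes exactly $M=\Theta(\Delta^{-2})$ problems and block length $k=\Theta(\Delta^{-4})$.

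Earlier lower bounds are of a different kind. The bound in [5] is a factor of 2 on the ratio of relative errors for deterministic reductions. Frongillo and Waggoner [6] prove a square-root bound for smooth, locally strongly convex surrogate losses, which does not cover binary classification loss. We know of no published bound that allows arbitrary block encoders.

The closest work is on pseudoentropy. Repeating a source, guessing its entropy and hashing is the method of [7,8]. Combined with the equivalences between hardness and pseudoentropy in [8,9], it already suggests that constant binary relative error is enough for accurate estimation. The new content of Theorem 1.3 is the sharp rate, linear in $\epsilon$ and independent of $n$. Chen, Göös, Vadhan and Zhang [10] show that quadratically many queries are needed for one step of this method, entropy flattening. Theorem 1.2 concerns the whole reduction and does not assume that it flattens or hashes.

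We also borrow several tools. The decoder is the boosting procedure of [11,12], Lemma 3.1 uses standard random coding and resolvability arguments [13], and summing over code rates follows the area theorem [14]. The comparison of distributions in Section 4 is a smoothed form of the zonoid order [15].

### 1.1. Structure

1. Section 2 defines block reductions and Block PECOC.
2. Section 3 proves Theorem 1.3.
3. Section 4 proves Theorem 1.2. It can be read independently of Section 3.

## 2. The Block PECOC Reduction

Let $D$ be a distribution on $X\times[n]$, and let $p(x)$ be the vector of conditional class probabilities. A $(k,M)$-**reduction** has two parts.

- There are $M$ *encoders*, fixed before any data are seen. Each is a measurable randomized map that takes $k$ examples and outputs either nothing or a binary example $(z,\zeta)$. Here $\zeta\in\{\pm1\}$, and $z$ lies in an arbitrary measurable space. Problem $j$ is the law of the output of encoder $j$ on $k$ independent examples from $D$, conditioned on there being an output. An encoder that almost surely outputs nothing is ignored.
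- A randomized *decoder* receives a classifier $f_j$ for each problem, together with $s$ fresh examples from $D$. The number $s$ is arbitrary, but finite and fixed. The decoder outputs a multiclass classifier and an estimate $\hat p$ with values in the simplex.

Expected errors are taken over the decoder's sample and coins. Rejection lets an encoder implement bounded importance weights. PECOC has $k=s=1$ or, since it ignores the sample, equally $k=1$ and $s=0$.

We now describe our reduction. Let $\sigma\in\{\pm1\}^n$ be a random row of a Hadamard matrix, restricted to $n$ columns, so that its coordinates are orthonormal. Convert an example $(x,y)$ into a feature $\xi=(x,\sigma)$ and a bit $B$, equal to $\sigma_y$ flipped with probability $1/4$. Then
$$g(\xi):=E[B\mid\xi]=\tfrac12\langle\sigma,p(x)\rangle\in[-\tfrac12,\tfrac12].$$
Given an estimate $q$ of $g$, let $\hat p(x)$ be the Euclidean projection of $2E_\sigma[\sigma\,q(x,\sigma)]$ onto the simplex, and predict $\arg\max_l\hat p_l(x)$. Bessel's inequality gives
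$$E\|\hat p-p\|_2^2\le4E(q-g)^2. \tag{1}$$
The multiclass relative error is at most $\sqrt{2E\|\hat p-p\|_2^2}$. It remains to estimate $g$.

A *check* is a function $P(w)=\pm\prod_{i\in S}w_i$ on $\{\pm1\}^k$, with a uniformly random sign and a uniformly random set $S\subseteq[k]$. Its values are pairwise independent fair signs. We use $\lfloor K\rfloor$ encoders, and set $\ell=\lceil C_0k/\lfloor K\rfloor\rceil=\Theta(k/K)$ for an absolute constant $C_0$ fixed below.

**Algorithm 1** Block_encode(problem $j$, $k$ examples)

1. Convert the examples independently into $(\xi_1,B_1),\dots,(\xi_k,B_k)$. Let $\mathbf B=(B_1,\dots,B_k)$.
2. Draw $m$ uniformly from $\{(j-1)\ell,\dots,j\ell-1\}$, and draw independent checks $P_1,\dots,P_{m+1}$.
3. For $t\le m$, let $Z_t$ be $P_t(\mathbf B)$, flipped independently with probability $1/4$.
4. Set $\zeta=P_{m+1}(\mathbf B)$ and $z=(m,\xi_{\le k},P_{\le m+1},Z_{\le m})$.
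5. In the *probing version* only, append to $z$ a number $\eta\in[-1,1]$ with density $(1-\zeta\eta)/2$.

We call the version without step 5 the *plain version*.

The decoder has a parameter $\beta$, the reciprocal of an integer. Put $\gamma=\beta^2$, and divide $[-\frac12,\frac12]$ into bins of width $\beta$.

**Algorithm 2** Block_decode(classifiers $\{f_j\}$, held-out examples)

Start with $q=0$, and repeat the following at most $1+1/(4\gamma^2)$ times.

1. List the functions $\psi(\xi)=\pm I(q(\xi)\in\text{bin})$, for every bin.
2. For each $j$, add $O(\gamma^{-1}\log(2k/\beta))$ independent *probes* to the list. A probe is made as follows.
   - Choose $i\in[k]$ uniformly, and draw fresh pairs $(\xi_r,B_r)$ for $r\ne i$.
   - For $r>i$, redraw $B_r$ with mean $q(\xi_r)$.
   - Fix the coins of steps 2–5 of encoder $j$. Let $\Phi(\xi,B)$ indicate that $f_j$ is correct when the $i$th pair is $(\xi,B)$.
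   - The probe is $\psi(\xi)=\frac12(\Phi(\xi,1)-\Phi(\xi,-1))$.
3. Estimate each $E[\psi(\xi)(B-q(\xi))]$ from $O(\gamma^{-2}\log(2k/\beta))$ fresh examples.
4. If some estimate is at least $2\gamma$, replace $q$ by $q+\gamma\psi$, clipped to $[-\frac12,\frac12]$. Otherwise stop.

Return $q$.

## 3. Proof of the Upper Bound

Logarithms are natural. Let $c_0=\frac34\ln\frac32+\frac14\ln\frac12>\frac18$ be the capacity of the channel in step 3 of Algorithm 1. Write $P$ for the whole sequence of checks. Checks beyond $P_{m+1}$ are independent of the binary example and may be added to it without effect.

We first locate the number of checks at which $\mathbf B$ becomes decodable.

**Lemma 3.1.** *For every $\alpha>0$ there is $\lambda=\lambda(\alpha)\ge1$ such that the following holds for all $k$. Let $J\subseteq[k]$ omit at most one index. Let $(W_r,B_r)_{r\in J}$ be independent pairs with $|E[B_r\mid W_r]|\le\frac12$, and put $H=\sum_{r\in J}H(B_r\mid W_r)$. Fix the omitted bit, if any, arbitrarily.*

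*(i) If $c_0m\le H-\lambda\sqrt k$, then replacing $Z_{\le m},\zeta$ by independent fair signs changes the law of $(W,P,Z_{\le m},\zeta)$ by at most $\alpha$ in total variation.*

*(ii) If $c_0m\ge H+\lambda\sqrt k$, then some function of $(W,P,Z_{\le m})$, chosen without knowing the fixed bit, equals $\mathbf B$ with probability at least $1-\alpha$.*

*Proof.* For a word $w\in\{\pm1\}^k$, define
$$F_w=\Pr(\mathbf B_J=w_J\mid W)\prod_{t\le m}\left(1+\tfrac12Z_tP_t(w)\right).$$
The variable $\ln F_{\mathbf B}$ is a sum of at most $m+k$ independent terms, each with range at most $\ln3$. Its mean is $c_0m-H$ and its variance is at most $(m+k)/3$. Put $h=\lambda\sqrt k/2$.

For (ii), discard checks until $m$ is the smallest admissible value, so that $m\le15\lambda k$. Output a word with $F_w\ge e^h$. By Chebyshev's inequality, $\mathbf B$ fails this condition with probability at most $24/\lambda$. For $w\ne\mathbf B$, pairwise independence gives the product in $F_w$ conditional mean 1, given $W$ and $\mathbf B$. By Markov's inequality, the probability that any wrong word meets the condition is at most $2e^{-h}$.

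For (i), note that $m\le6k$. Work under the law in which $Z_{\le m},\zeta$ are independent fair signs. The true law has density
$$F=\sum_wF_w\,(1+\zeta P_{m+1}(w)),$$
where $w$ ranges over words with the correct fixed bit. Let $F'$ collect the terms that are at most $2e^{-h}$, and put $F''=F-F'$.

Given $(W,Z_{\le m},\zeta)$, the terms are pairwise independent and their means sum to 1. Hence $F'$ has conditional variance at most $2e^{-h}$. Also, $EF''$ is the probability under the true law that $\ln F_{\mathbf B}>-h$, which is at most $10/\lambda^2$. Therefore
$$E|F-1|\le\sqrt2\,e^{-h/2}+20/\lambda^2.$$
Since $h\ge\lambda/2$, all these bounds tend to zero uniformly in $k$ as $\lambda$ grows. ∎

Fix $C_0=15\lambda(1/16)$. For a function $q$ with values in $[-\frac12,\frac12]$, let *world $q$* be the distribution in which $\xi$ has its true law and $E[B\mid\xi]=q(\xi)$. Write $\mathrm{acc}_j(q)$ for the accuracy of $f_j$ in that world, and $\mathrm{opt}_j(q)$ for the best possible accuracy.

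The next lemma says that discarding information about $g$ is costly for at least one binary problem.

**Lemma 3.2.** *Let $V$ be a finite-valued function of $\xi$. Put $\bar g=E[g\mid V]$ and $\delta=E(g-\bar g)^2$.*

*(i) In the probing version, some $j$ satisfies $\mathrm{opt}_j(g)-\mathrm{opt}_j(\bar g)\ge c_1\min(1,K\delta)$, where $c_1>0$ is absolute.*

*(ii) In the plain version, for every $\alpha>0$ there is $C(\alpha)$ such that, if $\delta\ge C(\alpha)/K$, some $j$ satisfies $\mathrm{opt}_j(g)-\mathrm{opt}_j(\bar g)\ge\frac12-2\alpha$.*

*Proof.* For signs with means $a,a'\in[-\frac12,\frac12]$, the KL divergence lies between $\frac12(a-a')^2$ and $\frac43(a-a')^2$, by Pinsker's inequality and the $\chi^2$ bound. So $H_1=H(B\mid\xi)$ and $H_2=H(B\mid V)$ satisfy
$$\delta/2\le H_2-H_1=I(\xi;B\mid V)\le4\delta/3.$$

For (ii), take $\lambda=\lambda(\alpha)$ and consider those $m$ with
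$$kH_1+\lambda\sqrt k\le c_0m\le kH_2-\lambda\sqrt k.$$
For each of them, Lemma 3.1 gives optimal accuracy at least $1-\alpha$ in world $g$ and at most $\frac12+\alpha$ in world $\bar g$. These $m$ form a subinterval of $[0,6k]$. Since $\sqrt k\le k/K$, it has length at least $2\ell$ once $C(\alpha)$ is large enough. It then contains the whole range of $m$ used by some encoder.

For (i), write $V_i=V(\xi_i)$, and in world $g$ define
$$G(m)=I(\xi_{\le k};Z_{\le m}\mid V_{\le k},P),\qquad O_i=(\xi_{<i},V_{>i},P,Z_{\le m}).$$
The chain rule and the independence of the examples give
$$G(m)=\sum_iI(\xi_i;O_i\mid V_i).$$
Given $B_i$, the variable $O_i$ is independent of $\xi_i$. Let $\tau_i$ be the total variation distance between its laws given $B_i=1$ and given $B_i=-1$. Then
$$\tau_i^2\delta/2\le I(\xi_i;O_i\mid V_i)\le4\tau_i\delta/3. \tag{2}$$
The left inequality is Pinsker's, since the laws of $O_i$ given $\xi_i$ and given $V_i$ are at distance $\tau_i|g-\bar g|/2$. For the right inequality, $O_i$ can be generated from a copy of $B_i$ that is erased with probability $1-\tau_i$. Data processing then bounds the information by $\tau_iI(\xi;B\mid V)$.

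Take $\lambda=\lambda(1/16)$ and set
$$m_-=\max\left(0,\left\lfloor\frac{kH_1-1-\lambda\sqrt k}{c_0}\right\rfloor\right),\qquad m_+=\left\lceil\frac{kH_2+\lambda\sqrt k}{c_0}\right\rceil\le C_0k.$$
Apply Lemma 3.1 with index $i$ omitted, so that $kH_1-1\le H\le kH_2$. It gives $\tau_i\le1/8$ at $m_-$ (trivially so if $m_-=0$) and $\tau_i\ge7/8$ at $m_+$. By (2),
$$G(m_+)-G(m_-)\ge k\delta\left(\tfrac{49}{128}-\tfrac16\right)\ge k\delta/5. \tag{3}$$

Let $\mu=E[\zeta\mid\xi_{\le k},P,Z_{\le m}]$ and $\bar\mu=E[\zeta\mid V_{\le k},P,Z_{\le m}]$. Given the other features, the densities of $(\eta,\zeta=1)$ and $(\eta,\zeta=-1)$ differ by $(\mu-\eta)/2$. Integrating over $\eta$, the optimal accuracy at this $m$ in world $g$ is $\frac34+\frac14E\mu^2$.

In world $\bar g$, the pair $(V,B)$ has the same law as before, and $\xi$ is independent of $B$ given $V$. The optimal accuracy there is thus $\frac34+\frac14E\bar\mu^2$. The gap between the two worlds is $\frac14E(\mu-\bar\mu)^2\ge0$.

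The corresponding conditional means of $Z_{m+1}$ are $\mu/2$ and $\bar\mu/2$, so
$$G(m+1)-G(m)\le\tfrac13E(\mu-\bar\mu)^2.$$
By (3), the gaps for $m_-\le m<m_+$ sum to at least $3k\delta/20$. These values of $m$ belong to at most $(m_+-m_-)/\ell+2$ encoders, and $m_+-m_-=O(k\delta+\sqrt k)$. So some encoder has average gap at least
$$\frac{3k\delta/20}{m_+-m_-+2\ell}=\Omega\left(\frac{k\delta}{k\delta+k/K}\right)=\Omega(\min(1,K\delta)).\qquad∎$$

**Lemma 3.3.** *Let $q$ be the output of Algorithm 2, let $V$ be the bin containing $q(\xi)$, and let $\bar g=E[g\mid V]$. With probability at least $1-\beta$,*
$$E|q-\bar g|\le4\beta\qquad\text{and}\qquad\mathrm{acc}_j(g)\le\mathrm{acc}_j(\bar g)+6k\beta\quad\text{for all }j.$$

*Proof.* Call $E[\psi(g-q)]$ the correlation of $\psi$. Changing the $k$ bits from world $q$ to world $g$ one at a time shows that a probe for problem $j$ has expected correlation $(\mathrm{acc}_j(g)-\mathrm{acc}_j(q))/k$. If this is at least $4\gamma$, then a probe has correlation at least $3\gamma$ with probability at least $\gamma$.

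Choose the constants in Algorithm 2 so that, with probability at least $1-\beta$, such a probe is listed in every such case and every estimate is accurate to within $\gamma$. This is possible by Hoeffding's inequality and a union bound. Assume this event.

Each update uses a function of correlation at least $\gamma$, so it lowers $E(q-g)^2$ by at least $\gamma^2$. This quantity starts at most $1/4$, so the algorithm reaches its stopping condition. At that point $\mathrm{acc}_j(g)-\mathrm{acc}_j(q)<4k\gamma$ for all $j$, and $|E[I(q\in\text{bin})(g-q)]|<3\gamma$ for every bin.

Summing over the $1/\beta$ bins gives $E|q-\bar g|\le\beta+3\gamma/\beta=4\beta$. Coupling the bits of the two worlds then gives $|\mathrm{acc}_j(q)-\mathrm{acc}_j(\bar g)|\le2k\beta$. ∎

*Proof of Theorem 1.3.* Set $\alpha=(\frac12-\epsilon_1)/4$ and $1/\beta=\lceil6k/\min(\epsilon,\alpha)\rceil$. By hypothesis, $\mathrm{opt}_j(g)\le\mathrm{acc}_j(g)+\epsilon$. On the event of Lemma 3.3, every $j$ therefore satisfies
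$$\mathrm{opt}_j(g)-\mathrm{opt}_j(\bar g)\le\epsilon+\min(\epsilon,\alpha).$$
If $\epsilon\le c_1/4$, use the probing version. Lemma 3.2(i) gives $\delta\le2\epsilon/(c_1K)$.

Otherwise use the plain version. Since $\epsilon+\alpha<\frac12-2\alpha$, Lemma 3.2(ii) gives $\delta<C(\alpha)/K\le4C(\alpha)\epsilon/(c_1K)$.

Finally, $E(q-g)^2\le2\delta+8\beta$ on this event, its complement adds at most $\beta$ to the expectation, and $\beta\le\epsilon/K$. Apply (1). ∎

## 4. Lower Bounds

The binary classifiers will be optimal for a coarse distribution. The true distribution will be a random perturbation of it, which the decoder cannot see.

We show that a suitable perturbation of size $\Delta$ helps a binary problem no more than leaking a noisy label on roughly a $\Delta^2$ fraction of the features. Such leaks can be stacked about $\Delta^{-2}$ times, while accuracy stays bounded. This gives the term $M$. A block of $k$ examples barely notices a change in the leak rate well below $1/\sqrt k$. This gives the term $\sqrt k$.

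Notation from Section 3 is not used here. Let $u$ be the uniform vector in the simplex, and let $e_1,\dots,e_n$ be its vertices. Write $p^\circ=(p+u)/2$. Set $\omega=\epsilon/2$, and let $\theta$ have density $e^{-|\theta|/\omega}/(2\omega)$, so that $E\theta=0$ and $E|\theta|=\omega$.

A **test** is a function
$$\varphi(v)=E_\theta|\langle a-\theta b,v\rangle|,\qquad\text{where }|a_l|\le b_l\text{ for all }l.$$
Tests are convex and positively homogeneous.

A **split** is a random pair $(p,d)$ such that $p\pm d$ lie in the simplex and $Ep=u$. It has **cost at most $\kappa$** if every test satisfies
$$E\left[\frac{\varphi(p+d)+\varphi(p-d)}2-\varphi(p)\right]\le\kappa\left(\frac1n\sum_l\varphi(e_l)-\varphi(u)\right). \tag{4}$$

Let $\mathrm{loss}(o,p)\in[0,1]$ be either $(o-p_1)^2$, for $o\in[0,1]$, or $\max_lp_l-p_o$, for $o\in[n]$. The **damage** of a split is
$$\Gamma=E\inf_o\tfrac12\left[\mathrm{loss}(o,p^\circ+\tfrac d2)+\mathrm{loss}(o,p^\circ-\tfrac d2)\right].$$

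### 4.1. Cheap splits can be hidden

**Lemma 4.1.** *Suppose a split has cost at most $\kappa=\epsilon/(16K)$ and damage $\Gamma>0$. For every $(k,M)$-reduction on $[0,1]$, there are a distribution and classifiers of relative error at most $\epsilon$ for which the decoder's expected loss is at least $\Gamma/4$. If only a fixed weighted average of the relative errors is constrained, $\kappa=\epsilon/16$ suffices.*

*Proof.* **Step 1: random tables.** Divide $[0,1]$ into $N$ equal cells. The reduction is fixed, and $N\to\infty$. A *table* $\pi$ assigns a probability vector to each cell. It defines the distribution $D_\pi$ in which $x$ is uniform and $y$ has law $\pi(x)$.

Let $\rho$ be the law of $e_l^\circ$ for uniform $l$. For $t\in[\frac14,\frac12]$, put
$$\nu_t=\tfrac12\,\mathrm{Law}(p^\circ)+t\rho+(\tfrac12-t)\delta_u.$$
Define $\nu_t'$ in the same way, with $p^\circ$ replaced by $p^\circ\pm d/2$ for an independent fair sign. All these laws have mean $u$.

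**Step 2: a potential.** Fix an encoder $j$, and run it on *reference* examples, in which $x$ and $y$ are independent and uniform. Let $\alpha$ be its probability of producing an output. If $\alpha=0$, it produces no output under any $D_\pi$, and we ignore it.

Let $\mathcal E$ be the event that there is an output and that $x_1,\dots,x_k$ lie in distinct cells. Define the measure $Q(\cdot)=\Pr(\mathcal E,\ z\in\cdot)/\alpha$, which has mass at most 1. A block from $D_\pi$ has likelihood ratio $\Lambda_\pi=\prod_in\,\pi(x_i)_{y_i}$ with respect to a reference block. Put
$$A_z(\pi)=E[\zeta\Lambda_\pi\mid z,\mathcal E],\qquad B_z(\pi)=E[\Lambda_\pi\mid z,\mathcal E].$$
These are computed from the conditional law of the cells, the labels and $\zeta$, which together take finitely many values. Both are affine in each entry of $\pi$ separately, and $|A_z|\le B_z$ on every table. So, as a function of any one entry, $E_\theta|A_z-\theta B_z|$ is a test.

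For a law $\nu$ with mean $u$, draw the entries of $\pi$ independently from $\nu$ and define
$$\Psi_j(\nu)=E_\pi\int E_\theta|A_z(\pi)-\theta B_z(\pi)|\,dQ.$$
Since $E_\pi B_z=1$, we have $0\le\Psi_j\le1+\omega\le2$.

If $E_\nu\varphi\le E_{\tilde\nu}\varphi$ for every test, then $\Psi_j(\nu)\le\Psi_j(\tilde\nu)$, by replacing entries one at a time. Convexity of tests now shows that $\Psi_j(\nu_t)$ is nondecreasing in $t$.

On the simplex, $p\mapsto\varphi(p^\circ)$ is again a test: average each of $a$ and $b$ with the constant vector of its mean. Applying (4) to this test gives
$$E_{\nu_t'}\varphi-E_{\nu_t}\varphi\le\kappa(E_\rho\varphi-\varphi(u))=E_{\nu_{t+\kappa}}\varphi-E_{\nu_t}\varphi.$$
Hence, whenever $t+\kappa\le\frac12$,
$$\Psi_j(\nu_t')-\Psi_j(\nu_t)\le\Psi_j(\nu_{t+\kappa})-\Psi_j(\nu_t)=:\mathrm{inc}_j(t). \tag{5}$$

**Step 3: the increments are at most $6\sqrt k\,\kappa$.** Write $\nu^y(dp)=np_y\,\nu(dp)$. Consider the following experiment. Draw a reference block and its encoding, conditioned on there being an output. On $\mathcal E$, fill the table independently, using $\nu^{y_i}$ in the cell of $x_i$ and $\nu$ in all other cells. Draw $\theta$ independently. By the definitions of $A_z$ and $B_z$,
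$$\Psi_j(\nu)=\max_{|h|\le1}E\big[I(\mathcal E)\,(\zeta-\theta)\,h(z,\theta,\pi)\big]. \tag{6}$$

Now modify the table by *fake leaks*: independently replace each entry equal to $u$, with probability $\kappa/\nu_t(\{u\})$, by a draw from $\rho$. This does not require knowing which cells contain the $x_i$.

Fake leaks turn $\nu_t$ into exactly $\nu_{t+\kappa}$. They turn $\nu_t^y$ into
$$\nu_t^y+\kappa(\rho-\delta_u)=\nu_{t+\kappa}^y+\kappa(\rho-\rho^y).$$
We have $d\rho^y/d\rho\ge\frac12$, so $|\rho-\rho^y|\le\rho^y$. Also $\nu_{t+\kappa}^y\ge\rho^y/4$. The modified law therefore has $\chi^2$ divergence at most $4\kappa^2$ from $\nu_{t+\kappa}^y$.

Given the block, only $k$ cells have the wrong law. The total KL divergence is at most $4k\kappa^2$, so by Pinsker's inequality the $L_1$ distance between the two laws of the table is at most $\sqrt{8k}\,\kappa$.

In the experiment for $\nu_t$, feed the modified table to the function $h$ that is optimal for $\nu_{t+\kappa}$. Since $E_\theta|\zeta-\theta|\le2$, equation (6) gives
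$$\mathrm{inc}_j(t)\le2\sqrt{8k}\,\kappa\le6\sqrt k\,\kappa.$$

**Step 4: choosing $t$.** The interval $[\frac14,\frac12]$ contains at least $1/(8\kappa)$ consecutive steps of length $\kappa$. Over all these steps, $\sum_j\Psi_j$ rises by at most $2M$. So some $t$ has $\sum_j\mathrm{inc}_j(t)\le16M\kappa$. Together with Step 3, this gives
$$\mathrm{inc}_j(t)\le16K\kappa=\epsilon\quad\text{for every }j.$$
For the weighted-average statement, apply the same counting to the weighted average of the $\Psi_j$. Some $t$ then has average increment at most $16\kappa=\epsilon$.

**Step 5: the classifiers.** Draw a coarse table $\pi$ from $\nu_t$. In each cell drawn from the first mixture component, add $\pm d/2$ with an independent fair sign. This gives a fine table $\pi'$ with independent entries of law $\nu_t'$. The true distribution is $D_{\pi'}$, and the classifier for problem $j$ is
$$f_j(z)=\mathrm{sign}\,A_z(\pi),$$
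with ties resolved as $+1$.

Put $T(\pi)=\int|A_z(\pi)|\,dQ$ and $T'=\int f_j(z)A_z(\pi')\,dQ$. Let $\alpha'$ be the probability of an output under $D_{\pi'}$. Two of the $x_i$ share a cell with probability at most $k^2/N$, so the relative error of $f_j$ is at most
$$\frac{\frac\alpha2\,(T(\pi')-T')+k^2/N}{\alpha'}. \tag{7}$$
Since $|A_z|\le E_\theta|A_z-\theta B_z|\le|A_z|+\omega B_z$, inequality (5) gives
$$ET(\pi')-ET(\pi)\le\mathrm{inc}_j(t)+\omega.$$
Because $A_z$ is affine in each entry, averaging $T'$ over the signs gives $T(\pi)$. Also $E\alpha'=\alpha+O(k^2/N)$.

Changing one entry of a table changes the law of a block by at most $k/N$ in total variation. It therefore changes $\alpha'$ by at most $k/N$, and changes $T$, or $T'$ with $f_j$ held fixed, by at most $2k/(\alpha N)$. By the Efron–Stein inequality, $T(\pi)$, $T(\pi')$ and $\alpha'$ have variance $O(1/N)$. So does $T'$, conditionally on everything except the signs.

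Thus, with probability $1-o(1)$, the bound (7) is at most $(\mathrm{inc}_j(t)+\omega)/2+o(1)$ for every $j$. By Step 4, each relative error, or their weighted average, is then at most $3\epsilon/4+o(1)\le\epsilon$. Call such an outcome *good*.

**Step 6: the decoder.** Condition on everything except the signs. This fixes the classifiers. The held-out sample meets the cell of the test point with probability at most $s/N$. If it does not, the sign in that cell is independent of the decoder's output.

Averaged over the signs, the expected loss is therefore at least the average over all cells of the infimum defining $\Gamma$, minus $s/N$. Here cells outside the first mixture component count as zero. By the law of large numbers, this bound tends to $\Gamma/2$ in probability.

Fix the conditioning so that the bound is $\Gamma/2-o(1)$ and the signs are good with probability $1-o(1)$. Since the loss is at most 1, for large $N$ some good choice of signs has expected loss at least $\Gamma/4$. ∎

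### 4.2. Probability estimation

We need three elementary facts. First,
$$\tfrac12(|S+h|+|S-h|)-|S|=(|h|-|S|)_+. \tag{8}$$
Second, if $S$ is an affine function, with nonzero slope $\lambda$, of a variable uniform on an interval of length $\ell$, then for $h\ge0$,
$$E(h-|S|)_+\le h^2/(\ell|\lambda|). \tag{9}$$
Third, for $a\in\mathbb R^n$, let $a^+$ and $a^-$ be the averages of the positive and negative parts of its coordinates, and put $m(a)=\min(a^+,a^-)$. Then
$$\frac1n\sum_l|a_l|-|\langle a,u\rangle|=2m(a). \tag{10}$$
In particular, the right side of (4) equals $2\kappa E_\theta\,m(a-\theta b)$.

*Proof of Theorem 1.2(a).* Restrict the reduction to distributions on two labels, so that $n=2$. Take $p=(U,1-U)$ with $U$ uniform on $[\frac14,\frac34]$, and $d=(\Delta,-\Delta)$ with $\Delta\le\frac18$.

Fix any $a\in\mathbb R^2$, and let $G=|a_1-a_2|$. By (8) and (9), the left side of (4) for the function $|\langle a,\cdot\rangle|$ is at most $2\Delta^2G$.

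It vanishes unless $ra_1+(1-r)a_2=0$ for some $r\in[\frac18,\frac78]$. In that case
$$2m(a)=\min(|a_1|,|a_2|)\ge G/8.$$
Applying this to $a-\theta b$ and averaging over $\theta$ shows that the split has cost at most $16\Delta^2$. Its damage under squared error is $\Delta^2/4$. Choose $\Delta^2=\kappa/16$ and apply Lemma 4.1. ∎

### 4.3. Classification

For classification, the coarse distribution must have a tie between its two best labels. We can no longer randomize their difference as in Section 4.2. We use a tail of light labels to hide the tie instead.

Let $R\ge0$ be an integer, and put $L=1+\ln(R+1)$. Independently draw uniform labels $I,J,Y_1,Y_2,\dots$, a variable $W$ uniform on $[2,3]$, and variables $U_r$ uniform on $[0,1]$. Set
$$v=W(e_I+e_J)+\sum_{r=1}^R\frac{U_r}{rL}\,e_{Y_r},\qquad e=e_I-e_J.$$
The total mass $|v|$ lies in $[4,7]$ and is independent of the labels. For $0<\Delta\le1$, take the split $(p,d)=(v,\Delta e)/|v|$, with probabilities reweighted by $|v|/E|v|$. Symmetry gives $Ep=u$.

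**Lemma 4.2.** *For an absolute constant $C_1\ge1$, this split has cost at most*
$$C_1\Delta^2\left(L+\frac1{\omega(R+1)}\right).$$

*Proof.* All expectations here are taken before reweighting. We first prove that for every $a\in\mathbb R^n$, with $G=|a_I-a_J|$ and $S=\langle a,v\rangle$,
$$E(\Delta G-|S|)_+\le\left(118\Delta^2L+\frac{8\Delta}{R+1}\right)m(a). \tag{11}$$
The left side is unchanged when $a$ is negated, so it suffices to prove this with $a^-$ in place of $m(a)$. We divide the expectation into two cases.

*Case 1: $|a_I+a_J|\ge G/2$.* The integrand vanishes unless one of $\langle a,v\pm\Delta e\rangle$ is negative. Since $W\pm\Delta\in[1,4]$, that implies
$$G\le5\big((a_I)_-+(a_J)_-\big)+\sum_{r\le R}\frac{(a_{Y_r})_-}{rL}.$$
The right side does not involve $W$ and has mean at most $11a^-$. Integrating over $W$ with (9) gives at most $2\Delta^2G$. So this case contributes at most $22\Delta^2a^-$.

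*Case 2: $|a_I+a_J|<G/2$.* Now $a_I$ and $a_J$ have opposite signs. At the cost of a factor 2, assume that $a_J=-h<0$. Then $a_I>h/3$ and $G<4h$.

Condition on $J$. Let $q>0$ be the fraction of labels $l$ with $|a_l|>h/3$, and let $\tau$ be the first index $r$ with $|a_{Y_r}|>h/3$. The case occurs with conditional probability at most $q$. The index $\tau$ is independent of $I$ and is geometric with mean $1/q$.

If $\tau\le R$, then $S$ has slope at least $h/(3\tau L)$ in absolute value as a function of $U_\tau$. By (9), integrating over $U_\tau$ gives at most $48\Delta^2h\tau L$. If $\tau>R$, the integrand is at most $4\Delta h$. The conditional contribution is therefore at most
$$48\Delta^2hL+4\Delta h\,q(1-q)^R\le\left(48\Delta^2L+\frac{4\Delta}{R+1}\right)h.$$
Averaging over $J$, doubling, and adding Case 1 proves (11).

Now fix a test $\varphi$. Write $F(t)=\varphi(v+te)$, and put
$$N(\Delta)=E\left[\tfrac12(F(\Delta)+F(-\Delta))-F(0)\right].$$
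By homogeneity, the left side of (4) equals $N(\Delta)/E|v|\le N(\Delta)$. For $\Delta\ge\omega$, the lemma follows by applying (8) and (11) to $a-\theta b$ and averaging over $\theta$.

For $\Delta<\omega$, it suffices to prove
$$N(\Delta)\le27e^4(\Delta/\omega)^2N(\omega), \tag{12}$$
where the numerical constant uses the base of the natural logarithm.

Fix $v,I,J$. If $b_I+b_J=0$, then $F$ is constant. Otherwise let $A(t)=\langle a,v+te\rangle$ and $B(t)=\langle b,v+te\rangle$. For $|t|\le1$, we have
$$|A|\le B,\qquad|A'|,|B'|\le b_I+b_J\le B,\qquad B(0)\ge2(b_I+b_J).$$
Hence $|(A/B)'|\le2$, and $B(t)/B(0)\in[\frac12,\frac32]$. Differentiating $F=B\,E_\theta|A/B-\theta|$ twice gives
$$F''=\frac{\exp(-|A/B|/\omega)}{\omega}\cdot\frac{(A'B-AB')^2}{B^3}.$$
The quantity $A'B-AB'$ does not depend on $t$. On $[-\omega,\omega]$, the exponential varies by a factor at most $\exp(4)$, and $B^3$ varies by a factor at most 27. So $\sup F''\le27\exp(4)\inf F''$ on that interval, which proves (12). ∎

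*Proof of Theorem 1.2(b).* Take $R=\lfloor\min(n/4,1/\epsilon)\rfloor$. Then
$$L+\frac1{\omega(R+1)}=O\left(\ln\frac1\epsilon+\frac1{n\epsilon}\right).$$
Choose $\Delta$ so that the bound in Lemma 4.2 equals $\kappa$. This gives $\Delta\le1$, and $\Delta$ is at least a constant multiple of the bound claimed in the theorem.

Consider the event that $I\ne J$ and that none of $Y_1,\dots,Y_R$ lies in $\{I,J\}$. Reweighting does not change its probability, which is
$$(1-1/n)(1-2/n)^R\ge1/4.$$
On this event, $I$ and $J$ tie for the largest coordinate of $p^\circ$. Each of $p^\circ\pm d/2$ has a maximum that is larger by $\Delta/(2|v|)\ge\Delta/14$. Meanwhile any fixed label has average probability at most $\max_lp_l^\circ$ over the two signs. The damage is therefore at least $\Delta/56$, and Lemma 4.1 completes the proof. ∎

## 5. Practical Considerations

1. **Hard binary problems.** Algorithm 1 asks the learner to predict a parity from noisy parities. We do not claim that an efficient learner can do this. Its purpose is to show that the dependence on $K$ in Theorem 1.2 cannot be improved.
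2. **Post-processing.** The lower bounds allow any computation on the learned classifiers and any fixed finite amount of held-out data. They therefore apply to Platt scaling, binning and stacking on top of any nonadaptive code, whenever the only assumption is small binary relative error.

## 6. Conclusion

For nonadaptive reductions, the two ways of enlarging PECOC combine into the single parameter $\min(M,\sqrt k)$. With $\epsilon$ bounded away from $1/2$, we have determined the optimal squared error up to a constant factor. We have done the same for classification at each fixed $\epsilon$.

As $\epsilon\to0$, our classification bounds differ by $O(\sqrt{\ln(1/\epsilon)})$ when $n\ge1/\epsilon$, and by more when there are far fewer classes. We have not closed these gaps.
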